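\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Trg}{\mathrm{Tr}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A short proof of the sharp oracle inequality for shrinkage model
selection in a semimartingale regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
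\maketitle

\begin{abstract}
We give a short proof of the sharp oracle inequality of Pchelintsev and
Pergamenshchikov for selection among shrinkage estimates of a periodic signal
in semimartingale noise. By Pythagoras' theorem, the shrinkage adds only its
squared length to the cost function. The cost and the loss are then compared
with one deterministic quantity. This gives a pathwise inequality for the
unsquared loss. Its square yields the inequalities for the quadratic and robust
risks, with the factor $(1+\rho)^2$ in place of $(1+5\rho)/(1-\rho)$. The noise
conditions are checked directly for Ornstein--Uhlenbeck--L\'evy processes, with
four moments of the jumps instead of eight.
\end{abstract}

\noindent\textbf{Key words:} model selection, sharp oracle inequality,
shrinkage estimate, robust risk, Ornstein--Uhlenbeck--L\'evy process.

\section{Introduction}\label{sec:In}

Let an unknown $1$-periodic function $S\in\bL_2[0,1]$ be observed over $n$
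periods through the equation
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t,\qquad 0\le t\le n .
\end{equation}
The noise $\xi$ is a semimartingale with distribution $Q$. We suppose that, for
some constant $\varkappa_Q$ and all nonrandom c\`adl\`ag functions $f$, the
integral $I_n(f)=\int_0^n f(s)\,\dd\xi_s$ satisfies
\begin{equation}\label{kappa}
\E_Q I_n(f)=0,\qquad \E_Q I_n^2(f)\le\varkappa_Q\int_0^n f^2(s)\,\dd s .
\end{equation}
About $Q$ one knows only that it lies in a family $\cQ_n$. The quadratic and
robust risks of an estimate $\wh S$ are
\[
\cR_Q(\wh S,S)=\E_Q\|\wh S-S\|^2,\qquad
\cR_n^*(\wh S,S)=\sup_{Q\in\cQ_n}\cR_Q(\wh S,S),
\]
where $\|\cdot\|$ is the norm of $\bL_2[0,1]$.

Selecting an estimate by a penalized empirical criterion is an idea of Akaike
\cite{Ak} and Mallows \cite{Ma}. Li \cite{Li} proved the asymptotic optimality
of Mallows' rule for linear estimates under moment conditions. For Gaussian
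noise, Kneip \cite{Kn} and Cavalier, Golubev, Picard and Tsybakov \cite{CGPT}
obtained non-asymptotic oracle inequalities that are sharp, in the sense that
the leading factor is close to one. Galtchouk and Pergamenshchikov \cite{GP}
proved such inequalities for heteroscedastic regression, and Konev and
Pergamenshchikov \cite{KP09,KP12} for the model \eqref{model}.

Shrinkage estimates were used in model selection by Fourdrinier and
Pergamenshchikov \cite{FP}. For the model \eqref{model}, Pchelintsev and
Pergamenshchikov \cite{PP} built a procedure on the estimates of \cite{Pc}.
Their main result is a sharp oracle inequality for this procedure, stated for
the quadratic risk in \cite[Theorem 4.1]{PP} and for the robust risk in
\cite[Theorem 4.3]{PP}. Versions for L\'evy noise and for discrete data appear
in \cite{PPP17,PPP19}. Both of these papers name the dependence of the
shrinkage on the selected weights as the obstacle to using the linear theory.
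The proof in \cite{PP} subtracts the losses of two candidates and bounds the
resulting linear term through the distance between two shrinkage estimates.
This takes three maximal estimates, three kinds of cross terms containing the
shrinkage, and a separate lemma on the penalty.

Our aim is to prove the same result more simply. The argument has three steps.
\begin{enumerate}
\item The shrinkage is orthogonal to the residual of the linear estimate, so it
produces no cross term in the cost function.
\item The cost and the loss both lie within $2DZ+Z^2$ of deterministic
quantities. Here $D^2$ is the squared bias plus the nominal variance, and $Z$
is one random variable common to all candidates.
\item After taking square roots, every comparison costs a multiple of $Z$.
\end{enumerate}
The only probabilistic estimate is a bound for $\E_QZ^2$. There are no
auxiliary parameters to tune, and conditional Gaussianity is not used.

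Several ingredients are known. Comparing both the criterion and the loss with
the deterministic risk is the classical method for linear estimates
\cite{Li,CGPT}; see also \cite[Section 2.3]{CAD}. The noise functionals, the
summation of normalized second moments over the candidates and the treatment of
the variance estimate follow \cite{GP,KP09,KP12}. Bellec and Zhang \cite{BZ}
proved oracle inequalities for the unsquared loss of Lipschitz estimates in
Gaussian noise; the estimates here are discontinuous and the noise need not be
Gaussian. What we add is the use of orthogonality in the cost function and the
resulting pathwise argument. No earlier oracle inequality is invoked.

Sections~\ref{sec:Ex} and~\ref{sec:Imp} recall the noise family and the
estimates of \cite{PP}. The oracle inequalities are stated in
Section~\ref{sec:Mo}, and their application to efficiency in
Section~\ref{sec:Ae}. Section~\ref{sec:Stc} verifies the noise conditions.
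Section~\ref{sec:Prf} contains the proofs; that of the main theorem, in
Subsection~\ref{sec:main}, depends on no other result of this paper. Some
growth conditions are left unstated in \cite{PP}. We make them explicit in
Remark~\ref{rem:hyp}, and the Appendix shows that the statements fail if they
are simply omitted.

\section{Ornstein--Uhlenbeck--L\'evy process}\label{sec:Ex}

The principal example of the noise is the solution of
\begin{equation}\label{OU}
\dd\xi_t=a\xi_t\,\dd t+\dd u_t,\qquad \xi_0=0,\qquad
u_t=\varrho_1w_t+\varrho_2z_t .
\end{equation}
Here $w$ is a standard Brownian motion and $z$ is an independent compensated
pure jump L\'evy process. Its L\'evy measure $\Pi$ is fixed, and the moments
$\Pi(x^m)=\int x^m\,\Pi(\dd x)$ satisfy $\Pi(x^2)=1$ and $\Pi(x^4)<\infty$. In
\cite{PP} it is assumed that $\Pi(x^8)<\infty$.

We call a nonnegative sequence \emph{subpolynomial} if it is $o(n^\epsilon)$
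for every $\epsilon>0$. Sums and products of such sequences are subpolynomial.
The family $\cQ_n$ specified in \cite{PP} consists of the distributions of
\eqref{OU} with
\begin{equation}\label{family}
-a_{\max}\le a\le0,\qquad \varrho_1^2\ge\underline\varrho>0,\qquad
\sigma_Q:=\varrho_1^2+\varrho_2^2\le\varsigma^*,
\end{equation}
where $a_{\max}$, $1/\underline\varrho$ and $\varsigma^*$ are subpolynomial
in $n$.

\section{Shrinkage estimates}\label{sec:Imp}

Fix an orthonormal basis $(\phi_j)_{j\ge1}$ of $\bL_2[0,1]$ consisting of
c\`adl\`ag $1$-periodic functions. The standard choice is the trigonometric
basis: $\Trg_1=1$, and for $j\ge2$ the function $\Trg_j(t)$ equals
$\sqrt2\cos(\varpi_jt)$ or $\sqrt2\sin(\varpi_jt)$ according as $j$ is even or
odd, with $\varpi_j=2\pi[j/2]$. The coefficients $\theta_j=(S,\phi_j)$ are
estimated by
\[
\wh\theta_j=\frac1n\int_0^n\phi_j(t)\,\dd y_t
=\theta_j+\frac{\xi_{j,n}}{\sqrt n},\qquad
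\xi_{j,n}=\frac{I_n(\phi_j)}{\sqrt n}.
\]
Below, sums without limits run over $1\le j\le n$, and $|\cdot|$ is the
Euclidean norm. Applied to $f=\sum x_j\phi_j$, the bound \eqref{kappa} gives
\begin{equation}\label{lin}
\E_Q\Big(\sum x_j\xi_{j,n}\Big)^2\le\varkappa_Q|x|^2,\qquad x\in\mathbb R^n .
\end{equation}

Let $\Gamma\subset[0,1]^n$ be a finite set of weight vectors, and put
\[
\nu=\mathrm{card}\,\Gamma,\qquad
|\Gamma|_*=\max_{\gamma\in\Gamma}\sum\gamma_j .
\]
The following condition is in force throughout.

\medskip\noindent
$\bD_1$) \emph{Each $\gamma\in\Gamma$ comes with an integer $d=d(\gamma)$ such
that $\gamma_j=1$ for $1\le j\le d$.}

\medskip\noindent
Given nonrandom numbers $\bc_n(\gamma)\ge0$, define
\[
\theta_j^*=(1-g_j)\wh\theta_j,\qquad
g_j=\frac{\bc_n(\gamma)}{(\wh\theta_1^2+\dots+\wh\theta_d^2)^{1/2}}\,
\mathbf 1_{\{j\le d\}},
\]
with $g_j=0$ if the denominator vanishes. The weighted least squares estimate
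and its shrinkage version are
\[
\wh S_\gamma=\sum\gamma_j\wh\theta_j\phi_j,\qquad
S_\gamma^*=\sum\gamma_j\theta_j^*\phi_j .
\]
We write $\bc_n^*=n\max_{\gamma\in\Gamma}\bc_n^2(\gamma)$.

The main theorem allows any $\bc_n(\gamma)$. The choice made in \cite{PP} is
\begin{equation}\label{cn}
\bc_n(\gamma)=\frac{l_n^*}{\big(r_n^*+\sqrt{d\varkappa_*/n}\big)\,n},\qquad
\varkappa_*=\sup_{Q\in\cQ_n}\varkappa_Q,\qquad 0<r_n^*\to\infty .
\end{equation}
Condition $\bD_2$) of that paper requires, for large $n$, that
$0<l_n^*\le\mathrm{tr}\,\mathbf G_n-\lambda_{\max}(\mathbf G_n)$, where
$\mathbf G_n$ is a conditional covariance matrix of $(\xi_{j,n})_{j\le d}$.
Since $\E_Q\,\mathrm{tr}\,\mathbf G_n\le d\varkappa_Q$ by \eqref{lin}, it
implies the following weaker condition.

\medskip\noindent
$\bD_2'$) \emph{The numbers $\bc_n(\gamma)$ are given by \eqref{cn}, and
$0\le l_n^*\le d\varkappa_Q$ for all large $n$ and all $Q\in\cQ_n$.}

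\medskip\noindent
As $d\le|\Gamma|_*$, this condition gives, for large $n$,
\begin{equation}\label{cstar}
\bc_n^*\le\varkappa_Q^2\,|\Gamma|_*^2/n .
\end{equation}

\section{Model selection method and oracle inequalities}\label{sec:Mo}

The procedure of \cite{PP} is $S^*=S^*_{\gamma^*}$, where $\gamma^*$ is any
measurable minimizer over $\Gamma$ of the cost function
\begin{equation}\label{cost}
J_n(\gamma)=\sum\gamma_j^2(\theta_j^*)^2
-2\sum\gamma_j\Big(\theta_j^*\wh\theta_j-\frac{\wh\sigma_n}{n}\Big)
+\rho\,\frac{\wh\sigma_n|\gamma|^2}{n}.
\end{equation}
The noise level is estimated by\footnote{Formula (4.3) of \cite{PP} has the
misprint $\int_0^1$ for $n^{-1}\int_0^n$; compare \cite[(4.3)]{PPP17}.}
\begin{equation}\label{sigmahat}
\wh\sigma_n=\sum_{j=[\sqrt n]+1}^n
\Big(\frac1n\int_0^n\Trg_j(t)\,\dd y_t\Big)^2 .
\end{equation}
For a number $\sigma_Q>0$, the proxy variance, we decompose
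\begin{equation}\label{split}
\xi_{j,n}^2=\sigma_Q+e_j+\wt\xi_j,\qquad
e_j=\E_Q\xi_{j,n}^2-\sigma_Q,\qquad
\wt\xi_j=\xi_{j,n}^2-\E_Q\xi_{j,n}^2,
\end{equation}
and measure the last two terms by
\[
\bL_{1,n}(Q)=\sum|e_j|,\qquad
\bL_{2,n}(Q)=\sup_{|x|\le1}\E_Q\Big(\sum x_j\wt\xi_j\Big)^2 .
\]
The conditions of \cite{PP} on a fixed distribution $Q$ are these.

\medskip\noindent
$\bC_1$) \emph{For some $\sigma_Q>0$ the sequence $\bL_{1,n}(Q)$ is
subpolynomial.}

\smallskip\noindent
$\bC_2$) \emph{The sequence $\bL_{2,n}(Q)$ is subpolynomial.}

\medskip\noindent
The remainder terms will be expressed through
\[
\Psi_n(Q)=2\nu\Big(\varkappa_Q+\frac{\bL_{2,n}(Q)}{\sigma_Q}\Big)
+\bL_{1,n}(Q)+\bc_n^* .
\]

\begin{theorem}\label{Th:main}
Let $n\ge1$ and $0\le\rho\le1$. There is a random variable $Z\ge0$ such that
\begin{gather}
\|S^*-S\|\le\sqrt{1+\rho}\,\min_{\gamma\in\Gamma}\|S_\gamma^*-S\|+12Z,
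\label{path}\\
n\,\E_QZ^2\le\Psi_n(Q)+3|\Gamma|_*\E_Q|\wh\sigma_n-\sigma_Q| .\label{EZ}
\end{gather}
In particular, for $0<\rho<1/2$,
\begin{equation}\label{oracle}
\cR_Q(S^*,S)\le(1+\rho)^2\min_{\gamma\in\Gamma}\cR_Q(S_\gamma^*,S)
+\frac{\bU_n(Q)\big(1+|\Gamma|_*\E_Q|\wh\sigma_n-\sigma_Q|\big)}{\rho n},
\end{equation}
where $\bU_n(Q)=216\,(\Psi_n(Q)+3)$. Under $\bC_1$) and $\bC_2$), the sequence
$\bU_n(Q)$ is subpolynomial whenever $\nu$ and $\bc_n^*$ are.
\end{theorem}

Since $(1+\rho)^2\le(1+5\rho)/(1-\rho)$, this gives the inequality of
\cite[Theorem 4.1]{PP}. The proof works for any estimate $\wh\sigma_n$,
including $\wh\sigma_n=\sigma_Q$ when the proxy variance is known. For the
estimate \eqref{sigmahat} we have the following bound, in which the superscript
$\Trg$ marks quantities computed in the trigonometric basis.

\begin{proposition}\label{Pr:sigma}
If $S$ is continuously differentiable and $n\ge2$, then
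\[
\E_Q|\wh\sigma_n-\sigma_Q|\le\frac{K_n(Q)(1+\|\dot S\|^2)}{\sqrt n},
\]
where $K_n(Q)=2+\varkappa_Q+\sigma_Q+\bL_{1,n}^{\Trg}(Q)
+\big(\bL_{2,n}^{\Trg}(Q)\big)^{1/2}$.
\end{proposition}

For the robust risk the conditions must be uniform over the family.

\medskip\noindent
$\bC_1^*$) \emph{The sequence
$\sup_{Q\in\cQ_n}\big(\sigma_Q+\bL_{1,n}(Q)+\bL_{2,n}(Q)\big)$ is
subpolynomial.}

\smallskip\noindent
$\bC_2^*$) \emph{The sequences $\nu$ and $|\Gamma|_*/\sqrt n$ are
subpolynomial.}

\medskip\noindent
These are the conditions of \cite{PP}. For families other than
\eqref{OU}--\eqref{family} we need one more.

\medskip\noindent
$\bC_3^*$) \emph{The sequences $\varkappa_*$ and
$\sup_{Q\in\cQ_n}\sigma_Q^{-1}$ are subpolynomial, and $\bC_1^*$) also holds in
the trigonometric basis, with the same $\sigma_Q$.}

\begin{theorem}\label{Th:robust}
Let $\cQ_n$ be the family \eqref{OU}--\eqref{family}, or any family satisfying
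$\bC_3^*$). Assume $\bD_2'$), $\bC_1^*$) and $\bC_2^*$). Then, for every
continuously differentiable $S$, all $n\ge2$ and all $0<\rho<1/2$,
\begin{equation}\label{robust}
\cR_n^*(S^*,S)\le(1+\rho)^2\min_{\gamma\in\Gamma}\cR_n^*(S_\gamma^*,S)
+\frac{\bB_n^*(1+\|\dot S\|^2)}{\rho n},
\end{equation}
where $\bB_n^*$ is subpolynomial and depends neither on $S$ nor on $\rho$. For
the family \eqref{OU}--\eqref{family} and the trigonometric basis, condition
$\bC_1^*$) always holds.
\end{theorem}

\begin{remark}\label{rem:hyp}
The statement of \cite[Theorem 4.1]{PP} does not mention the growth of $\nu$
and $\bc_n^*$. However, the remainder obtained in its proof contains the
product $(1+\bc_n^*)\nu$, so the same restriction is used there. By
\eqref{cstar}, it follows from $\bD_2'$) and $\bC_2^*$).

For the family specified in \cite{PP}, Theorem~\ref{Th:robust} adds no
hypothesis to \cite[Theorem 4.3]{PP}. For an arbitrary family, neither of the
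two growth bounds in $\bC_3^*$) can be dropped; see the Appendix. The later
paper \cite{PPP19} explicitly assumes the bounds on $\nu$, $\bc_n^*$ and
$\varkappa_*$, and imposes the noise conditions in the trigonometric basis for
its variance estimate.
\end{remark}

Finally we recall the Pinsker weights used in \cite{GP,PP}. Let $k^*$ and
$1/\varepsilon$ be subpolynomial sequences tending to infinity, and let
$v_n=n/\varsigma^*$. For integers $1\le\beta\le k^*$ and for $r=i\varepsilon$
with integers $1\le i\le\varepsilon^{-2}$, put
\begin{equation}\label{weights}
\gamma_j=\mathbf 1_{\{j\le d\}}
+\big(1-(j/\omega)^\beta\big)\mathbf 1_{\{d<j\le\omega\}},
\end{equation}
where
\[
\omega=(\tau_\beta rv_n)^{1/(2\beta+1)},\qquad
\tau_\beta=\frac{(\beta+1)(2\beta+1)}{\pi^{2\beta}\beta}<1,\qquad
d=\Big[\frac{\omega}{\ln(n+1)}\Big].
\]
This set has $\nu\le k^*\varepsilon^{-2}$ and, for $n\ge2$,
$|\Gamma|_*\le1+(v_n/\varepsilon)^{1/3}$. Under \eqref{family} it therefore
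satisfies $\bC_2^*$).

\section{Asymptotic efficiency}\label{sec:Ae}

For an integer $k\ge1$ and $\br>0$, let $W_{k,\br}$ be the set of $k$ times
differentiable $1$-periodic functions with $\sum_{i=0}^k\|S^{(i)}\|^2\le\br$.
Put
\[
l_k(\br)=\big((2k+1)\br\big)^{1/(2k+1)}
\Big(\frac{k}{\pi(k+1)}\Big)^{2k/(2k+1)} .
\]
The proof of Theorem~\ref{Th:main} also gives the upper bound of
\cite[Theorem 5.2]{PP}, without any comparison between the risks of
$S_\gamma^*$ and $\wh S_\gamma$.

\begin{theorem}\label{Th:eff}
Take the family \eqref{OU}--\eqref{family}, the trigonometric basis and the
weights \eqref{weights}. If $\bD_2'$) holds and $0\le\rho=\rho_n\to0$, then
\[
\limsup_{n\to\infty}v_n^{2k/(2k+1)}\sup_{S\in W_{k,\br}}\cR_n^*(S^*,S)
\le l_k(\br).
\]
\end{theorem}

\begin{remark}
The matching lower bound is classical. Pinsker's theorem \cite{Pi} says that in
the model $\dd y_t=S(t)\,\dd t+v^{-1/2}\dd w_t$, $0\le t\le1$, the minimax
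quadratic risk over $W_{k,\br}$ is $(1+o(1))\,l_k(\br)\,v^{-2k/(2k+1)}$ as
$v\to\infty$. Our family contains the noise $\sqrt{\varsigma^*}\,w$. For that
noise, the average of the increments over the $n$ periods is sufficient and
follows Pinsker's model with $v=v_n$. Thus $S^*$ is efficient.
\end{remark}

\section{Stochastic calculus for the Ornstein--Uhlenbeck--L\'evy process}
\label{sec:Stc}

In this section $\xi$ is the process \eqref{OU} with $a\le0$. We rewrite
$I_n(f)$ as the integral of a nonrandom function against the L\'evy process
$u$. This replaces the moment equations of \cite[Section 7]{PP}.

\begin{proposition}\label{Pr:T}
For a bounded Borel function $f$ on $[0,n]$, put
\[
F(s)=\int_s^ne^{a(t-s)}f(t)\,\dd t,\qquad Tf=f+aF .
\]
Then $I_n(f)=\int_0^nTf\,\dd u$, $\sup|Tf|\le2\sup|f|$, and
\begin{equation}\label{energy}
\int_0^n(Tf)^2\,\dd s=\int_0^nf^2\,\dd s-a^2\int_0^nF^2\,\dd s-|a|F^2(0).
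\end{equation}
In particular, \eqref{kappa} holds with $\varkappa_Q=\sigma_Q$.
\end{proposition}

\begin{proof}
We have $\dot F=-Tf$ almost everywhere and $F(n)=\xi_0=0$. Integration by parts
gives
\[
0=\int_0^nF\,\dd\xi+\int_0^n\dot F\xi\,\dd s
=\int_0^nF\,\dd u-\int_0^nf\xi\,\dd s .
\]
Hence $I_n(f)=\int_0^nf\,\dd u+a\int_0^nf\xi\,\dd s=\int_0^nTf\,\dd u$. The
uniform bound follows from $|aF|\le\sup|f|$. Squaring $f=-(\dot F+aF)$ and
integrating gives \eqref{energy}. The last claim is the It\^o isometry.
\end{proof}

\begin{proposition}\label{Pr:L1}
One has $\bL_{1,n}^{\Trg}(Q)\le\sigma_Q(1+|a|+a^2)$.
\end{proposition}

\begin{proof}
Let $F_j$ correspond to $f=\Trg_j$. By \eqref{energy}, $|e_1|\le\sigma_Q$ and
$|e_j|\le\sigma_Q(a^2+|a|)\sup F_j^2$. For $j\ge2$,
\[
|F_j(s)|\le\sqrt2\,\Big|\int_s^ne^{a(t-s)+\mathrm i\varpi_jt}\,\dd t\Big|
\le\frac{2\sqrt2}{\varpi_j}.
\]
It remains to note that $\sum_{j\ge2}8/\varpi_j^2=2/3$.
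\end{proof}

\begin{proposition}\label{Pr:L2}
If $|\phi_j|\le\phi_*$ for $j\le n$, then
$\bL_{2,n}(Q)\le\sigma_Q^2\big(2+4\phi_*^2\,\Pi(x^4)\big)$.
\end{proposition}

\begin{proof}
Put $\psi_j=T\phi_j/\sqrt n$. By Proposition~\ref{Pr:T},
\[
\xi_{j,n}=\int_0^n\psi_j\,\dd u,\qquad \int_0^n\psi_j^2\,\dd s\le1,\qquad
\psi_j^2\le\frac{4\phi_*^2}{n}.
\]
By \eqref{lin}, the covariance matrix $\Sigma$ of $(\xi_{j,n})_{j\le n}$ has
operator norm at most $\sigma_Q$. So each of its rows has Euclidean norm at
most $\sigma_Q$.

Let $\Lambda$ be the L\'evy exponent of $u$. It satisfies $\Lambda'(0)=0$,
$\Lambda''(0)=-\sigma_Q$ and $\Lambda^{(4)}(0)=\varrho_2^4\Pi(x^4)=:\kappa_4$.
The characteristic function of $(\xi_{i,n},\xi_{j,n})$ at $(p,q)$ is
$\exp\int_0^n\Lambda(p\psi_i+q\psi_j)\,\dd s$. Applying
$\partial_p^2\partial_q^2$ at the origin gives the standard formula (see, for
instance, \cite[Lemma 4.1]{NP})
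\[
\E_Q\,\wt\xi_i\wt\xi_j=2\Sigma_{ij}^2+\kappa_4\int_0^n\psi_i^2\psi_j^2\,\dd s .
\]
Let $|x|\le1$. Using $2x_ix_j\le x_i^2+x_j^2$ in the first term and the
Cauchy--Schwarz inequality in the second, we get
\[
\E_Q\Big(\sum x_j\wt\xi_j\Big)^2
\le2\sum_ix_i^2\sum_j\Sigma_{ij}^2+\kappa_4\sum_j\int_0^n\psi_j^4\,\dd s
\le2\sigma_Q^2+4\phi_*^2\kappa_4 .
\]
Since $\varrho_2^2\le\sigma_Q$, the claim follows.
\end{proof}

\section{Proofs}\label{sec:Prf}

\subsection{Proof of Theorem~\ref{Th:main}}\label{sec:main}

Write $\sigma=\sigma_Q$, $\bL_i=\bL_{i,n}(Q)$ and
$\eta_j=\wh\theta_j-\theta_j=\xi_{j,n}/\sqrt n$. Setting $\gamma_j=0$ for
$j>n$, define the nonrandom numbers $P(\gamma)$ and $D(\gamma)\ge0$ by
\[
P(\gamma)=\frac{\sigma|\gamma|^2}{n},\qquad
D^2(\gamma)=\sum_{j=1}^\infty(1-\gamma_j)^2\theta_j^2+P(\gamma).
\]
We drop the argument $\gamma$ when no confusion can arise.

\medskip\noindent\emph{Step 1: the shrinkage.}
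Let $h_j=g_j\wh\theta_j$. Then $|h|^2\le\bc_n^*/n$, and $h_j=0$ unless
$\gamma_j=1$. Hence $\gamma_j\theta_j^*=\gamma_j\wh\theta_j-h_j$, so that
$\|S_\gamma^*-\wh S_\gamma\|=|h|$. Moreover, $h$ is orthogonal to the residual
$((1-\gamma_j)\wh\theta_j)_{j\le n}$, and therefore
\[
\sum(\wh\theta_j-\gamma_j\theta_j^*)^2=\sum(1-\gamma_j)^2\wh\theta_j^2+|h|^2 .
\]
Completing the square in \eqref{cost}, we obtain
\begin{equation}\label{pyth}
J_n(\gamma)=\sum(1-\gamma_j)^2\wh\theta_j^2-\sum\wh\theta_j^2+|h|^2
+\frac{\wh\sigma_n}{n}\sum(2\gamma_j+\rho\gamma_j^2).
\end{equation}

\medskip\noindent\emph{Step 2: the fluctuations.}
The function $\bar J(\gamma)=J_n(\gamma)+\|S\|^2+2\sum\theta_j\eta_j$ has the
same minimizers as $J_n$. Substitute $\wh\theta_j=\theta_j+\eta_j$ in the loss
of $\wh S_\gamma$ and in \eqref{pyth}, and use
$n\eta_j^2=\sigma+e_j+\wt\xi_j$ from \eqref{split}. This gives
\[
\|\wh S_\gamma-S\|^2=D^2+2X_0+\frac{R_0}{n},\qquad
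\bar J(\gamma)=D^2+\rho P+2X_1+\frac{R_1}{n},
\]
where
\begin{align*}
X_0&=-\sum\gamma_j(1-\gamma_j)\theta_j\eta_j
+\frac1{2n}\sum\gamma_j^2\,\wt\xi_j, \\
X_1&=\sum(1-\gamma_j)^2\theta_j\eta_j
-\frac1{2n}\sum\gamma_j(2-\gamma_j)\,\wt\xi_j,\\
R_0&=\sum\gamma_j^2e_j,\\
R_1&=-\sum\gamma_j(2-\gamma_j)e_j+n|h|^2
+(\wh\sigma_n-\sigma)\sum(2\gamma_j+\rho\gamma_j^2).
\end{align*}
Both $|R_0|$ and $|R_1|$ are at most
$R:=\bL_1+\bc_n^*+3|\Gamma|_*|\wh\sigma_n-\sigma|$. In each $X_i$, the
coefficient of $\eta_j$ is at most $(1-\gamma_j)|\theta_j|$ in absolute value,
and that of $\wt\xi_j$ at most $\gamma_j/n$. By \eqref{lin}, the definition of
$\bL_2$, and the Minkowski and Cauchy--Schwarz inequalities,
\[
n\,\E_QX_i^2\le\Big(\sqrt{\varkappa_Q(D^2-P)}+\sqrt{\bL_2P/\sigma}\Big)^2
\le\Big(\varkappa_Q+\frac{\bL_2}{\sigma}\Big)D^2 .
\]
Thus \eqref{EZ} holds for the variable $Z\ge0$ defined by
\[
Z^2=\sum_{\gamma\in\Gamma}\frac{X_0^2(\gamma)+X_1^2(\gamma)}{D^2(\gamma)}
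+\frac Rn .
\]
(If $D=0$, then $X_0=X_1=0$ and the term is omitted.) By construction,
$|X_i|\le DZ$, $R/n\le Z^2$ and $|h|\le Z$ for all $\gamma\in\Gamma$ at once.
Consequently
\begin{equation}\label{two}
\big|\,\|\wh S_\gamma-S\|^2-D^2\big|\le2DZ+Z^2,\qquad
\big|\bar J(\gamma)-D^2-\rho P\big|\le2DZ+Z^2 .
\end{equation}

\medskip\noindent\emph{Step 3: square roots.}
For $t\ge0$,
\begin{equation}\label{root}
D^2-2DZ-Z^2\le t^2\quad\text{implies}\quad D\le t+3Z,
\end{equation}
because then $(D-Z)^2\le t^2+2Z^2\le(t+2Z)^2$. So the first bound in
\eqref{two} gives $D-3Z\le\|\wh S_\gamma-S\|\le D+Z$. Since $|h|\le Z$,
\[
D(\gamma)-4Z\le\|S_\gamma^*-S\|\le D(\gamma)+2Z .
\]
The second bound in \eqref{two}, with $0\le P\le D^2$, gives for every
$\gamma\in\Gamma$
\[
D^2(\gamma^*)-2D(\gamma^*)Z-Z^2\le\bar J(\gamma^*)\le\bar J(\gamma)
\le\big(\sqrt{1+\rho}\,D(\gamma)+Z\big)^2 .
\]
By \eqref{root}, $D(\gamma^*)\le\sqrt{1+\rho}\,D(\gamma)+4Z$. Hence
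\begin{equation}\label{chain}
\|S^*-S\|\le\sqrt{1+\rho}\,D(\gamma)+6Z
\le\sqrt{1+\rho}\,\|S_\gamma^*-S\|+12Z,
\end{equation}
which is \eqref{path}. To get \eqref{oracle}, square by means of
$(x+y)^2\le(1+\rho)x^2+(1+\rho^{-1})y^2$, take expectations, and use \eqref{EZ}
and $144(1+\rho^{-1})\le216/\rho$. The last assertion is read off from the
formula for $\Psi_n(Q)$. \qed

\subsection{Proof of Proposition~\ref{Pr:sigma}}

Work in the trigonometric basis, and let $\sum'$ denote summation over
$\sqrt n<j\le n$. For these indices $\varpi_j\ge j>\sqrt n$. Parseval's
identity for $\dot S$ therefore gives $V:=\sum'\theta_j^2\le\|\dot S\|^2/n$. By
\eqref{split},
\[
\wh\sigma_n-\sigma_Q=V+\frac2{\sqrt n}{\sum}'\theta_j\xi_{j,n}
+\frac1n{\sum}'\wt\xi_j+\frac1n{\sum}'e_j-\frac{[\sqrt n]}{n}\,\sigma_Q .
\]
Bounding each term separately, we find
\[
\E_Q|\wh\sigma_n-\sigma_Q|\le V+2\sqrt{\frac{\varkappa_QV}{n}}
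+\sqrt{\frac{\bL^{\Trg}_{2,n}(Q)}{n}}+\frac{\bL^{\Trg}_{1,n}(Q)}{n}
+\frac{\sigma_Q}{\sqrt n}.
\]
The second term is at most $V+\varkappa_Q/n$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{Th:robust}}

By Propositions~\ref{Pr:T}--\ref{Pr:L2}, the family
\eqref{OU}--\eqref{family} satisfies $\bC_3^*$), which includes $\bC_1^*$) in
the trigonometric basis. So we may assume $\bC_3^*$). Insert
Proposition~\ref{Pr:sigma} into \eqref{oracle}, bound $\cR_Q(S_\gamma^*,S)$ by
$\cR_n^*(S_\gamma^*,S)$, and take the supremum over $Q$. This gives
\eqref{robust} with
\[
\bB_n^*=\sup_{Q\in\cQ_n}\bU_n(Q)\Big(1+\frac{|\Gamma|_*}{\sqrt n}K_n(Q)\Big).
\]
This sequence is subpolynomial by $\bC_1^*$)--$\bC_3^*$) and \eqref{cstar}.
\qed

\subsection{Proof of Theorem~\ref{Th:eff}}

As in the preceding proof, $n\E_QZ^2$ has a subpolynomial bound that is uniform
in $Q\in\cQ_n$ and $S\in W_{k,\br}$. Hence $v_n^{2k/(2k+1)}\E_QZ^2\to0$
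uniformly. By the first inequality in \eqref{chain} and Minkowski's inequality,
it suffices to bound $D^2(\gamma)$ for one suitable $\gamma$. This is Pinsker's
computation.

Take $\beta=k$ and grid points $r=r_n\to\br$ in \eqref{weights}. Then
$d\to\infty$, $d=o(\omega)$ and $\omega=o(n)$. We have
$1-\gamma_j\le(j/\omega)^k\mathbf 1_{\{j>d\}}$, $\varpi_j\ge\pi(j-1)$ and
$\sum_{j\ge1}\varpi_j^{2k}\theta_j^2\le\br$. Thus, uniformly in $Q$ and $S$,
\begin{align*}
D^2(\gamma)&\le\Big(1+\frac1d\Big)^{2k}\frac{\br}{(\pi\omega)^{2k}}
+\frac1{v_n}\Big(d+\omega\int_0^1(1-x^k)^2\,\dd x\Big)\\
&=(1+o(1))\,\frac{\omega}{v_n}\cdot\frac{k+2k^2}{(k+1)(2k+1)}
=(1+o(1))\,l_k(\br)\,v_n^{-2k/(2k+1)} .
\end{align*}
This proves the theorem. \qed

\appendix
\section{Appendix}

The three examples below justify Remark~\ref{rem:hyp}; they are not used in the
proofs. Each violates the oracle inequality with a subpolynomial remainder,
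even with the factor $(1+5\rho)/(1-\rho)$. We take the trigonometric basis and
$d(\gamma)=2$ for all $\gamma$. The variables $\xi_{1,n},\xi_{2,n}$ will be
independent $\mathcal N(0,\sigma)$, so condition $\bD_2$) of \cite{PP} holds
with $l_n^*=\sigma\le1$, and $\bc_n^*\to0$. In each example
$n\wh\sigma_n/\sigma$ has the $\chi^2$ distribution with $n-[\sqrt n]$ degrees
of freedom, so $\E|\wh\sigma_n/\sigma-1|=O(n^{-1/2})$.

\subsection{The number of weights}

Let $\xi=w$, $S=0$, $\rho=1/4$ and $\Gamma=\{1\}^2\times\{0,1\}^{n-2}$.
Conditions $\bC_1$) and $\bC_2$) hold with $\sigma=1$. By \eqref{pyth}, a
coordinate $j\ge3$ is kept whenever $\xi_{j,n}^2>(2+\rho)\wh\sigma_n$. On the
event $\{\wh\sigma_n\le2\}$ the loss is therefore at least
$n^{-1}\sum_{j=3}^n\xi_{j,n}^2\mathbf 1_{\{\xi_{j,n}^2>5\}}$. By the law of
large numbers, $\cR_Q(S^*,S)$ stays away from zero. But the best candidate has
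risk $O(1/n)$, and the remainder in \eqref{oracle} is $O(\bU_n(Q)/\sqrt n)$. So
$\bU_n(Q)$ cannot be subpolynomial.

\subsection{The bounds on the noise family}

Let $m+2\le\sqrt n$ and $B=\{3,\dots,m+2\}$. Multiply the law of
$\sqrt\sigma\,w$ by a positive density depending only on
$(\xi_{j,n})_{j\in B}$. In this way the block can be given any centered law
with a positive density and finite variances, while the rest of the noise is
unchanged and independent of it. The change of measure is equivalent, so the
noise remains a semimartingale. It satisfies \eqref{kappa} with $\varkappa_Q$
the larger of $\sigma$ and the norm of the covariance matrix of the block. Let
$\cQ_n$ consist of this one distribution.

Let $\Gamma$ consist of the indicators $\gamma'$ of $\{1,2\}$ and $\gamma''$ of
$\{1,2\}\cup B$. Then $\bC_2^*$) holds, and by \eqref{pyth}
\begin{equation}\label{diff}
n\big(J_n(\gamma'')-J_n(\gamma')\big)
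=(2+\rho)\,m\,\wh\sigma_n-n\sum_{j\in B}\wh\theta_j^2 .
\end{equation}
Below, $\zeta_0,\zeta_1,\dots$ are independent standard Gaussian variables.

\medskip\noindent\emph{Small $\sigma_Q$.}
Take $m=[\sqrt n]-2$, $\sigma=m^{-1/2}$, $S=0$ and $\rho=1/4$. On $B$ let
$\xi_{j,n}=\sqrt{\sigma A}\,\zeta_j$, where $A$ is independent of the
$\zeta_j$ and equals $4$ with probability $1/7$ and $1/2$ otherwise. Since
$\E A=1$, we have $\varkappa_Q=\sigma$, $\bL_{1,n}=0$ and
$\bL_{2,n}\le\sigma^2(m\,\mathrm{Var}A+2\E A^2)=O(1)$. By \eqref{diff}, given
$A=4$, with probability tending to one $\gamma''$ is selected and the loss
exceeds $3\sigma m/n$. So the risk is at least of order $n^{-3/4}$, whereas the
right side of \eqref{robust} is $O((1+\bB_n^*)/n)$.

\medskip\noindent\emph{Large $\varkappa_Q$.}
Take $m=[n^{1/3}]$, $\sigma=1$ and $\rho=m^{-1/2}$. For $j\in B$ let
\[
\xi_{j,n}=m^{-1/4}\zeta_0+(1-m^{-1/2})^{1/2}\zeta_j,\qquad
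\theta_j=\big((1+m^{-1/4})/n\big)^{1/2},
\]
and let $\theta_j=0$ otherwise. Then $\|\dot S\|=O(1)$, $\bL_{1,n}=0$ and
$\bL_{2,n}\le4$. In particular, $\sum_{j\in B}\xi_{j,n}^2=m+O(\sqrt m)$ in mean
square. The right side of \eqref{diff}, divided by $m^{3/4}$, therefore tends
to $-1-2\zeta_0$ in probability. So $\gamma'$ is selected with probability
tending to $p=\mathbf P(\zeta_0<-1/2)>0$. The loss of $\gamma'$ exceeds that of
$\gamma''$ by $(m+m^{3/4}-\sum_{j\in B}\xi_{j,n}^2)/n$. Hence
\[
\cR_Q(S^*,S)-\cR_Q(S^*_{\gamma''},S)=(p+o(1))\,m^{3/4}/n .
\]
Since $\cR_Q(S^*_{\gamma''},S)=O(m/n)$, inequality \eqref{robust} would bound
this difference by $O((1+\bB_n^*)\sqrt m/n)$. Again $\bB_n^*$ cannot be
subpolynomial.

\end{document}
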